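# Transfer Requires Successor Features but Not a Latent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that compresses its inputs would like to reuse the compression when its task changes. Representations that support a latent model of the environment can be reused in this way. This article asks whether every reusable representation supports such a model. Consider a representation with $n$ latent states that can express an $\varepsilon$-optimal policy for every reward defined on it. We first show that this property is equivalent, up to factors depending only on the discount $\gamma$, to a condition on the successor features of one policy. These $n$ features then predict all optimal values with error $O(\varepsilon)$. For latent Markov models there is instead a sharp threshold at $\varepsilon=n^{-\chi}$, where $\chi=\max\{0,\log(\gamma A)/\log A\}$ and $A$ is the number of actions. If $\varepsilon$ is polynomially smaller than the threshold, an accurate model with $n$ states always exists. If it is polynomially larger, every model with polynomially small error can require $\exp(n^{\Omega(1)})$ states. Successor features can therefore be exponentially more compact than any latent Markov model, and for polynomially small errors this happens exactly when $\gamma A>1$.

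## 1. Introduction

A basic problem in reinforcement learning is to decide what an agent may ignore. A warehouse robot, for example, might reduce its sensor readings to the aisle it is in. This compression is reusable if the robot can act nearly optimally however rewards are later assigned to aisles and actions. One way to guarantee reuse is for the aisles to form a small Markov decision process (MDP). It is natural to expect that some small model stands behind every reusable compression.

Lehnert and Littman (2020) connect such models to successor features (SFs) (Dayan, 1993; Barreto et al., 2017). They prove that a one-hot representation that predicts rewards and its own SFs is a bisimulation (Givan et al., 2003), and they show experimentally that reward-predictive representations transfer between tasks. They conclude that learning SFs is a form of model-based learning. Their conditions are sufficient for transfer. They leave open what transfer requires, and whether SFs and models remain interchangeable when only transfer is assumed.

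This article answers both questions.

1. A representation transfers if and only if it predicts how actions *change* the SFs of one policy. The equivalence holds for approximate transfer, with constants independent of the numbers of states, latent states and actions (Theorem 1).
2. The SFs can be converted into an MDP on the $n$ latent states. The conversion multiplies the error by $n^{\chi+o(1)}$ (Theorem 2).
3. The exponent $\chi$ is optimal, and adding states to the model does not repair the loss until their number is exponential (Theorem 3).

The third statement is the main result. It cannot be seen by studying exact representations, because Theorem 2 gives an exact model whenever the transfer loss is zero.

Section 2 defines transfer and latent models, and Section 3 ties transfer to SFs. Section 4 constructs latent models from SFs, and Section 5 presents the separation. All proofs are in Appendix A.

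## 2. Transferable State Representations

An environment has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $A\ge2$, a transition function, and a discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a scalar or vector function $f$, write $P_af(s)=\mathbb E[f(s')\mid s,a]$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector and the induced norm of a matrix.

A *state representation* is a map $\phi$ from $\mathcal S$ onto a set $\mathcal Z$ of $n$ latent states. We also call $\phi(s)$ the *label* of $s$, and write $e_z$ for the one-hot vector of $z$. A *task* is a vector $w\in[-1,1]^{\mathcal Z\times\mathcal A}$, which gives reward $w(\phi(s),a)$. The *occupancy* of a policy $\pi$ is

$$d^\pi_s(z,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,\mathbf 1\{\phi(s_t)=z,\ a_t=a\}\ \Big|\ s_0=s\Big].$$

Thus $V^\pi_w(s)=\langle w,d^\pi_s\rangle$. The optimal value over all policies is $V^*_w$.

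### 2.1 Transfer Loss

An *abstract policy* selects actions with probabilities $\pi(a\mid\phi(s))$.

**Definition 1 (Transfer loss).**

$$\varepsilon_T=\max_{w}\ \min_{\pi\text{ abstract}}\ \max_s\ \big(V^*_w(s)-V^\pi_w(s)\big).$$

This definition asks only that good policies can be expressed. It is an approximate, all-task version of the $\pi^*$-irrelevance condition of Li et al. (2006).

### 2.2 Latent Models

**Definition 2 (Latent model).** A latent model of size $N$ consists of

- an MDP $M$ on a set $\mathcal X$ of at most $N$ states, with actions $\mathcal A$ and discount $\gamma$;
- a label $\phi(x)\in\mathcal Z$ for each $x\in\mathcal X$, so that each task $w$ gives rewards $w(\phi(x),a)$ and optimal values $V^*_{M,w}(x)$;
- an encoder that assigns to each $s\in\mathcal S$ a distribution $\beta(\cdot\mid s)$ on $\mathcal X$.

Its *error* is

$$\max_{w,s}\Big|V^*_w(s)-\sum_x\beta(x\mid s)\,V^*_{M,w}(x)\Big|.$$

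The model need not predict any transition of the environment. Its encoder is unrestricted and need not respect labels, and it may have many states for each label. As in the value equivalence principle (Grimm et al., 2020), it is judged only by the values that planning produces. An *MDP on $\mathcal Z$* is the special case $\mathcal X=\mathcal Z$ with identity labels.

## 3. Successor Features

Fix a reference action $a_\circ$. Let $\psi(s)\in\mathbb R^{\mathcal Z}$ be the SF of the policy that always selects it:

$$\psi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^te_{\phi(s_t)}\ \Big|\ s_0=s\Big],\qquad \psi(s,a)=e_{\phi(s)}+\gamma P_a\psi(s).$$

Define

$$u(s,a)=\psi(s)-\gamma P_a\psi(s)=e_{\phi(s)}-\big(\psi(s,a)-\psi(s,a_\circ)\big).$$

**Definition 3 (SF error and SF table).** The SF error is

$$\varepsilon_\psi=\max_{a}\ \max_{\phi(s)=\phi(\tilde s)}\|u(s,a)-u(\tilde s,a)\|.$$

The SF table consists of the vectors $u(z,a)=u(s_z,a)$, where $s_z$ is any fixed state with label $z$.

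The one-hot model of Lehnert and Littman (2020) requires $\psi(s,a)$ itself to be determined by $\phi(s)$ and $a$. Definition 3 requires this only of differences between actions, which is weaker. For example, suppose that action $a$ moves the state $(z,z')$ to $(z',a)$, and that $\phi(z,z')=z$. This representation is not a bisimulation, because it cannot predict the next label. Yet $\psi(s,a)-\psi(s,a_\circ)=\gamma^2(e_a-e_{a_\circ})$ at every state, so $\varepsilon_\psi=0$.

To plan with the SF table, an agent finds $v\in\mathbb R^{\mathcal Z}$ such that

$$\max_a\big[w(z,a)-u(z,a)^\top v\big]=0\qquad\text{for every }z. \tag{1}$$

**Theorem 1.** *Every state representation satisfies*

$$\frac{\varepsilon_\psi}{32H^2}\ \le\ \varepsilon_T\ \le\ 8H^2\varepsilon_\psi .$$

*If $\varepsilon_\psi\le1/(4H)$, then Equation (1) has a solution for every task. Every solution satisfies $\|v\|_\infty\le4H$ and*

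$$|V^*_w(s)-\psi(s)^\top v|\le4H^2\varepsilon_\psi\qquad\text{for all }s.$$

*Every abstract policy that selects maximizers in Equation (1) is $8H^2\varepsilon_\psi$-optimal at all states.*

A representation that transfers therefore comes with $n$ features and a table of $n^2A$ numbers that predict optimal values and select actions for all tasks.

## 4. Connections to Latent Models

The prediction $\psi(s)^\top v$ has the same form as that of a latent model with $n$ states, since $\psi(s)/H$ is a distribution on $\mathcal Z$. The difference is that Equation (1) need not be the Bellman equation of an MDP. The next theorem bounds the cost of turning it into one. Let

$$\chi=\max\Big\{0,\frac{\log(\gamma A)}{\log A}\Big\},\qquad B=A\sum_{t=0}^{\lceil\log_An\rceil}(\gamma A)^t .$$

For fixed $\gamma$ and $A$, the factor $B$ is $O(1)$ if $\gamma A<1$, is $O(\log n)$ if $\gamma A=1$, and is $O(n^\chi)$ if $\gamma A>1$.

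**Theorem 2.** *For every state representation there are an MDP on $\mathcal Z$ and an encoder with error at most $90BH^4\varepsilon_\psi$. For every task, every optimal stationary policy of this MDP is $180BH^4\varepsilon_\psi$-optimal in the environment.*

The factor $B$ can be removed by allowing exponentially many states.

**Proposition 1.** *If $\varepsilon_\psi\le1/(4H)$, then for every $\delta>0$ there is a latent model of size $n(1+2H/\delta)^n$ with error at most $8H^2(\varepsilon_\psi+\delta)$.*

## 5. Separation from Latent Models

**Theorem 3.** *Suppose $\gamma A>1$ and $0<r<\chi$. There is a constant $C=C(\gamma,A,r)$ such that, for infinitely many $n$, some environment has a representation with $n$ latent states for which $\varepsilon_T\le n^{-r}$, $\varepsilon_\psi\le n^{-r}$, and the following hold.*

*(a) For $n\le N\le\exp(n^{1/C})$, every latent model of size $N$ has error at least $(\log N)^{-C}$.*

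*(b) For every MDP on $\mathcal Z$ there is a task for which each optimal stationary policy of that MDP loses at least $1/(C\log n)$ at some state of the environment.*

Part (a) concerns predictions and allows the model to have hidden states. Part (b) concerns decisions. It covers every method that builds an MDP on the latent states and plans in it, however the transitions are chosen. On the same examples, the SF table predicts and plans with error $O(n^{-r})$.

Theorems 1 to 3 together locate the threshold.

**Corollary 1.** *Fix $\gamma$, $A$ and $r>0$, and consider representations with transfer loss at most $n^{-r}$. Their SFs predict all optimal values with error $O(n^{-r})$.*

- *If $r>\chi$, each of them has a latent model of size $n$ with error at most $n^{-(r-\chi)+o(1)}$.*
- *If $r<\chi$, there is a sequence of them such that, for every fixed $r'>0$, error $n^{-r'}$ requires latent models of size $\exp(n^{\Omega(1)})$.*

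With four actions and $\gamma=0.9$, the threshold exponent is $\chi\approx0.92$. By Proposition 1, size $\exp(O(n\log n))$ always suffices for error $O(n^{-r})$, so the lower bound is optimal up to the power of $n$ in the exponent.

### 5.1 The Separating Environment

**Parameters.** Choose $\theta\in(1/A,\gamma)$ with $\log(\theta A)/\log A>r$. For a large integer $K$, set

$$\kappa=\frac{\gamma-\theta}2,\qquad g=\frac{\kappa}{AK},\qquad J=\mathcal A^K,\qquad m=|J|=A^K .$$

Letters of words are indexed from zero. For $0\le t<K$, let $p(t)$ be the least integer $p\ge0$ with $\theta^tA^p\ge g$. Then $p$ is nondecreasing, $p(t)\le t$, and

$$g\theta^{-t}\le A^{p(t)}\le\theta^{-t},\qquad\qquad \theta^tA^{p(t)}<Ag\ \text{ if }p(t)\ge1. \tag{2}$$

**Sites.** A *site of level $t$* is a pair $y=(t,\omega)$ with $\omega\in\mathcal A^{p(t)}$. Let $Y$ be the set of all sites. The *cell* $J_y$ is the set of words in $J$ that begin with $\omega$. Each word lies in exactly one cell of each level, and these cells are nested. The *payment* of action $a$ at $y$ is the vector

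$$b_j(y,a)=\frac{\mathbf 1\{j\in J_y,\ j_t\ne a\}}{|J_y|},\qquad j\in J .$$

Its norm is at most one, and its $j$th entry vanishes when $a=j_t$.

**States and transitions.** Each word $j\in J$ is an absorbing state with its own label. So are two further states $\bot$ and $\top$. To *pay* a nonnegative vector $b$ means to move to each $j$ with probability $\kappa b_j/\gamma$. Probability that is not assigned below goes to $\bot$. There are three other kinds of states.

*Side states.* For $y\in Y$ and $i\in\{0,1\}$, the state $[y,i]$ has label $(y,i)$. Action $a$ pays $b(y,a)$.

*Chain states.* For each *key* $\iota\in\{0,1\}^Y$ and each word $\sigma$ of length $t<K$ there is a state $(\iota,\sigma)$. Its label is $(y,\iota(y))$, where $y$ is the site of level $t$ given by the first $p(t)$ letters of $\sigma$. Action $a$ has the following outcomes.

1. If $t+1<K$, it moves to $(\iota,\sigma a)$ with probability $\theta/\gamma$.
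2. For each site $y'=(t',\omega)$ such that $\omega$ properly extends $\sigma$ and $\omega_t\ne a$, it moves to $[y',\iota(y')]$ with probability $\theta^{t'-t}/\gamma$.
3. It pays $b(y,a)$, reduced by $g\theta^{-t}/m$ in each coordinate $j$ that begins with $\sigma$ and has $j_t\ne a$.

The reduced payment is nonnegative by Equation (2). The outcomes in item 2 have total probability at most $KAg(\theta A)^{-t}/\gamma\le\kappa/\gamma$. The probabilities therefore sum to at most $(\theta+2\kappa)/\gamma=1$. Write $s_\iota$ for the chain state with key $\iota$ and the empty word.

*Probes.* Fix one key $\iota_0$. The *probed* states are $s_{\iota_0}$, the side states, the words in $J$, and $\bot$. For each probed state $s$, add a probe with its own label. From the probe, $a_\circ$ leads to $s$ and all other actions lead to $\top$. Probes are used only for part (b).

Since $|Y|<m$, the number of labels satisfies $m\le n\le6m$.

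### 5.2 Outline of the Argument

Item 2 makes the occupancy of every site independent of the policy, because sites that the chain misses are visited through side states. Item 3 withholds an amount $g/m$ from each word $j$ when the actions first disagree with $j$. Every policy thus produces almost the same shortfall. The SF table records only differences between actions, so it is almost unaffected.

A model must reproduce the shortfall, but it cannot make a negative payment. To withhold from $j$, it must wait for a disagreement with $j$, and it must then be at a site whose payment is large enough to offset the discount. Staying ready for this over many steps requires the key bits of many sites. A typical state of a model of size $N$ knows only $O(\log N)$ of them. Appendix A.4 turns this conflict into a bound.

## 6. Discussion

Table 1 summarizes the results.

| Transfer loss | SF table with $n$ features | Latent model |
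|---|---|---|
| $0$ | exact | exact with $n$ states |
| $n^{-r}$, $r>\chi$ | error $O(n^{-r})$ | error $n^{-(r-\chi)+o(1)}$ with $n$ states |
| $n^{-r}$, $r<\chi$ | error $O(n^{-r})$ | polynomially small error can need $\exp(n^{\Omega(1)})$ states |

*Table 1: Prediction of optimal values for fixed $\gamma$ and $A$.*

Much of the literature on approximate state abstraction starts from similar transitions or similar values within a latent state, and then bounds the loss of planning in an abstract MDP (Abel et al., 2016). Similar Q-values suffice even when the latent process is not Markov (Hutter, 2016; Majeed and Hutter, 2019). Theorem 3(b) shows that near-optimal transfer alone gives no such guarantee with a constant independent of $n$. There is no conflict with Lemma 1 of Lehnert and Littman (2020), which assumes that the representation predicts the SFs themselves. The idea that differences between actions can be simpler than values is familiar from advantage estimation (Pan et al., 2022).

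Richens et al. (2025) and Nayebi (2026) prove that agents with low regret on rich families of goals or bets must encode predictive models. The lower bound in Theorem 1 uses a related device, a reward that places the agent near indifference. For Markov rewards on a compressed state space, our results show that competence forces accurate SF differences, but does not force a small Markov model.

The change of basis behind Theorem 2 comes from the theory of hidden Minkowski matrices and their relation to discounted MDPs (Morris and Lawrence, 1989; Morris, 2012; Klaus, 2014). That theory concerns exact sign conditions. The contribution here is the stability analysis and its optimal exponent. Signed linear models are also known to be more expressive than hidden Markov models (Jaeger, 2000). That gap is already present for exact models, whereas the gap in Theorem 3 vanishes for exact representations. The entropy step in the proof of Theorem 3 is borrowed from lower bounds for linear programming relaxations (Chan et al., 2016).

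The results are worst-case statements about finite, one-hot representations and about what models exist. They do not address learning or the cost of solving Equation (1). The exponential bound concerns optimal values when the planner sees the model's state. It does not cover hidden-state models used only to evaluate abstract policies. The boundary case $r=\chi$ and the best constant $C$ remain open.

## 7. Conclusion

A state representation transfers across its tasks exactly when it predicts the effect of actions on successor features. These features can be replaced by a small Markov model if the transfer loss is polynomially below $n^{-\chi}$. Above that threshold the replacement can require exponentially many states. Successor features can thus provide the predictions expected of a model in environments that have no compact latent model.

## Appendix A. Proofs of Theoretical Results

We use the standard Bellman residual bound. If $|\max_a[w(\phi(s),a)+\gamma P_aV(s)-V(s)]|\le\rho$ for all $s$, then $\|V^*_w-V\|_\infty\le H\rho$. The same holds for $V_w^\pi$ when the maximum is replaced by an average under $\pi$.

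Write $\varepsilon=\varepsilon_\psi$ and $\xi(s,a)=u(s,a)-u(\phi(s),a)$. Then

$$\|\xi(s,a)\|\le\varepsilon,\qquad u(z,a_\circ)=e_z,\qquad\mathbf 1^\top u(z,a)=1 .$$

### A.1 Transfer and Successor Features

**Lemma 1.** *For an abstract policy $\pi$, let $U_\pi$ be the matrix with columns $\sum_a\pi(a\mid z)u(z,a)$. If $\varepsilon\le1/(4H)$, then $U_\pi$ is invertible and $\|U_\pi^{-1}\|\le4H$.*

*Proof.* Let $\psi^\pi(s)=\sum_ad^\pi_s(\cdot,a)$. Telescoping gives $\psi(s)=\mathbb E_\pi\sum_t\gamma^tu(s_t,a_t)$, so $\|\psi(s)-U_\pi\psi^\pi(s)\|\le H\varepsilon$. Let $G$ have columns $\psi^\pi(s_z)-\gamma P_{a_\circ}\psi^\pi(s_z)$, so that $\|G\|\le2H$. Because $e_z=\psi(s_z)-\gamma P_{a_\circ}\psi(s_z)$, we have $\|I-U_\pi G\|\le2H\varepsilon\le1/2$. Hence $U_\pi^{-1}=G(U_\pi G)^{-1}$ exists and has norm at most $4H$. ∎

*Proof of Theorem 1.*

**Upper bounds.** If $\varepsilon>1/(4H)$, then $\varepsilon_T\le2H\le8H^2\varepsilon$. Assume now that $\varepsilon\le1/(4H)$.

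Let $w^\pi(z)=\sum_a\pi(a\mid z)w(z,a)$ and $v_\pi=U_\pi^{-\top}w^\pi$. By Lemma 1, $v_\pi$ is continuous in $\pi$ and $\|v_\pi\|_\infty\le4H$. Map $\pi$ to the set of abstract policies supported on maximizers of $w(z,a)-u(z,a)^\top v_\pi$. This map has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. The $\pi$-average of $w(z,a)-u(z,a)^\top v_\pi$ is zero. At a fixed point, $v_\pi$ therefore solves Equation (1).

Conversely, if $v$ is a solution and $\pi$ selects maximizers, then $v=v_\pi$. For $V=\psi^\top v$ and $z=\phi(s)$,

$$w(z,a)+\gamma P_aV(s)-V(s)=\big[w(z,a)-u(z,a)^\top v\big]-\xi(s,a)^\top v. \tag{3}$$

The last term has magnitude at most $4H\varepsilon$. Both $V^*_w$ and $V^\pi_w$ are thus within $4H^2\varepsilon$ of $V$.

**Lower bound.** Fix a label $z$, an action $a'\ne a_\circ$ and $c\in[-1,1]^{\mathcal Z}$. Let $V_0=c^\top\psi$. For states with label $z$, define

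$$q(s)=\gamma(P_{a'}-P_{a_\circ})V_0(s)=c(z)-c^\top u(s,a').$$

Then $|q|\le2H$. Let $\Gamma=\max q-\min q\le4H$. By duality of the $\ell_1$ and $\ell_\infty$ norms, it suffices to prove $\Gamma\le32H^2\varepsilon_T$. Assume $\Gamma>0$.

For $\tau\ge0$, define a reward by $w(\cdot,a_\circ)=c$, by $w(z,a')=c(z)-\max q+\tau$, and by $w=-4H$ elsewhere. The function $W=V^*_w-V_0\ge0$ is the optimal value for the shaped reward $w+\gamma P_aV_0-V_0$ (Ng et al., 1999). The shaped reward is

- zero for $a_\circ$;
- $\tau+q(s)-\max q$ for $a'$ at label $z$;
- at most $-2H$ in all other cases.

Hence $\tau\le\max W\le H\tau$. By continuity we may choose $\tau$ with $\max W=\Gamma/4$. Then $\tau\le\Gamma/4\le H$ and $\|w\|_\infty\le4H$.

The optimality gap of $a$ at $s$ equals $W(s)-\gamma P_aW(s)$ minus the shaped reward. In the third case above it is at least $H$. At a maximizer $s$ of $W$, the gap of $a_\circ$ is at least $\Gamma/(4H)$. So this state has label $z$, and every action other than $a'$ has gap at least $\Gamma/(4H)$ there. At a minimizer $\tilde s$ of $q$, the gap of $a'$ is at least $\Gamma-\tau-\Gamma/4\ge\Gamma/2$.

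An abstract policy uses the same action distribution at $s$ and $\tilde s$. It therefore loses at least $\Gamma/(8H)$ at one of them. Since $w/(4H)$ is a task, $\varepsilon_T\ge\Gamma/(32H^2)$. ∎

### A.2 Constructing Latent Models

*Proof of Theorem 2.* Errors and losses never exceed $2H$, so we may assume $\varepsilon\le1/(16BH^2)$.

**Step 1: Minimal occupancies.** For each label $j$, let $f_j(s)$ be the least occupancy of $j$ that any policy attains from $s$. The vector $f(s)$ satisfies $f(s)\ge e_{\phi(s)}$ and $\|f(s)\|\le H$.

Apply Theorem 1 to the task $-\mathbf 1\{z=j\}$, and let $-\ell_j$ be a solution of Equation (1). Then $\|\ell_j\|_\infty\le4H$ and

$$\max_a\ \ell_j^\top u(z,a)=\mathbf 1\{z=j\}. \tag{4}$$

Let $L$ have rows $\ell_j^\top$. Set $h=L\psi$ and $\eta=\max_s\|h(s)-f(s)\|$. Since $Le_z=h(s_z)-\gamma P_{a_\circ}h(s_z)$, we have $\|L\|\le2(H+\eta)$.

By Equation (4),

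$$h_j(s)=\min_a\big[\mathbf 1\{\phi(s)=j\}+\ell_j^\top\xi(s,a)+\gamma P_ah_j(s)\big].$$

The function $f_j$ satisfies the same equation without the middle term. Hence

$$|h_j(s)-f_j(s)|\le\max_\pi\ \mathbb E_\pi\sum_{t\ge0}\gamma^t\,|\ell_j^\top\xi(s_t,a_t)| .$$

Let $T=\lceil\log_An\rceil$. For $t<T$, bound the expectation at time $t$ by the sum of the expectations under all $A^{t+1}$ fixed action sequences. Summed over $j$, this is at most $A^{t+1}\|L\|\varepsilon$. For $t\ge T$, use $|\ell_j^\top\xi|\le4H\varepsilon$ for each $j$. Since $n\gamma^T\le(\gamma A)^T$,

$$\eta\le2(H+\eta)\,\varepsilon A\sum_{t<T}(\gamma A)^t+4H^2\varepsilon\,n\gamma^T\le4BH^2\varepsilon+2B\varepsilon\eta .$$

It follows that $\eta\le5BH^2\varepsilon\le1/2$ and $\|L\|\le3H$.

**Step 2: Normalization.** Equation (4) with $a=a_\circ$ shows that $Q=I-L$ is entrywise nonnegative. Let $\varrho$ be its spectral radius. Let $y\ge0$ be a corresponding left Perron vector, scaled so that its largest entry is $y_z=1$. Then

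$$(1-\varrho)\,y^\top\psi(s_z)=y^\top h(s_z)\ge1-\eta>0 .$$

Thus $\varrho<1$ and $L^{-1}=\sum_{i\ge0}Q^i\ge0$.

Put $\mu^\top=(1-\gamma)\mathbf 1^\top L^{-1}\ge0$. Then $\mu^\top h(s)=1$ for all $s$. Evaluating this at $s_z$, for a label $z$ that maximizes $\mu_z$, gives $\|\mu\|_\infty\le1/(1-\eta)\le2$.

**Step 3: The model.** With $D=\operatorname{diag}(\mu)$, define

$$\tilde\beta(s)=Dh(s),\qquad\gamma\tilde M(z,a)=e_z-DL\,u(z,a).$$

The entries of $\tilde\beta(s)$ sum to one, and its negative part has norm at most $2\eta$. The entries of $\gamma\tilde M(z,a)$ sum to $\gamma$. By Equation (4), only its entry at $z$ can be negative, and that entry is

$$1-\tilde\beta_z(s_z)+\gamma P_a\tilde\beta_z(s_z)\ge-4\eta .$$

Normalizing positive parts gives distributions $\beta(s)$ and $M(z,a)$ with $\|\beta(s)-\tilde\beta(s)\|\le4\eta$ and $\gamma\|M(z,a)-\tilde M(z,a)\|\le8\eta$.

For $z=\phi(s)$, the definitions give

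$$\tilde\beta(s)-\gamma P_a\tilde\beta(s)-e_z+\gamma\tilde M(z,a)=DL\,\xi(s,a).$$

Consequently,

$$\|\beta(s)-\gamma P_a\beta(s)-e_z+\gamma M(z,a)\|\le6H\varepsilon+16\eta\le90BH^2\varepsilon .$$

Take the inner product with $V^*_{M,w}$, whose entries have magnitude at most $H$. The function $\beta(s)^\top V^*_{M,w}$ then has Bellman residual at most $90BH^3\varepsilon$ in the environment. This holds for the maximum over actions and for every optimal stationary policy of $M$. Both claims follow. ∎

*Proof of Proposition 1.* For each label, choose a maximal set of states with that label whose SFs are more than $\delta$ apart. A volume comparison bounds its size by $(1+2H/\delta)^n$. Encode $s$ by a chosen state $x(s)$ with the same label and $\|\psi(s)-\psi(x(s))\|\le\delta$. Let $M(x,a)$ be the distribution of $x(s')$, where $s'$ follows $(x,a)$ in the environment.

In this model, Equation (3) holds with an error vector of norm at most $\varepsilon+\delta$ in place of $\xi$. Therefore $|V^*_{M,w}(x)-\psi(x)^\top v|\le4H^2(\varepsilon+\delta)$. The encoder adds an error of at most $4H\delta$, and Theorem 1 adds at most $4H^2\varepsilon$. ∎

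### A.3 Successor Features of the Separating Environment

For an occupancy $d$, let $d_J\in\mathbb R^J$ list the occupancies of the words. Define the *shortfall*, which is linear in $d$, by

$$\Delta(d)=\sum_{y,i,a}d\big((y,i),a\big)\,b(y,a)-\frac{d_J}{\kappa H}.$$

Call two words *compatible* if one is a prefix of the other.

**Lemma 2.** *Let $d$ be the occupancy of a deterministic, possibly nonstationary, policy started at a chain state $(\iota,\sigma)$ with $|\sigma|=t$. Let $\sigma^*\in J$ be $\sigma$ followed by the actions that the policy takes if it stays on the chain.*

*(i) For $y'=(t',\omega)$, the label $(y',\iota(y'))$ has occupancy $\theta^{t'-t}$ if $t'\ge t$ and $\omega$ is compatible with $\sigma$. All other site labels have occupancy zero.*

*(ii) $\Delta_j(d)=(g\theta^{-t}/m)\,\mathbf 1\{j\text{ begins with }\sigma,\ j\ne\sigma^*\}$.*

*Proof.* Part (i) follows by backward induction on $t$. The only compatible site of level $t$ is the current one. Let $a$ be the first action, and consider a site of higher level that is compatible with $\sigma$. Either it is compatible with $\sigma a$ and receives $\theta\cdot\theta^{t'-t-1}$ through the chain, or it receives $\theta^{t'-t}$ through item 2.

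For part (ii), paying $b$ adds $\kappa Hb$ to $d_J$, multiplied by the discounted probability of the paying state. So $\Delta(d)$ is the discounted sum of the reductions in item 3. The chain reaches level $t'$ with discounted probability $\theta^{t'-t}$. The reduction there is $g\theta^{-t'}/m$ on the words that first differ from $\sigma^*$ at letter $t'$. Summing over $t'\ge t$ gives the claim. ∎

Consider a chain state with site $y$. Apply Lemma 2 to the reference policy and to the policy that takes $a$ once before following it. The difference $\psi(s,a)-\psi(s,a_\circ)$ vanishes on site labels. On $J$ it equals $\kappa H\,(b(y,a)-b(y,a_\circ))$, up to an error of norm at most $2\kappa Hg\theta^{-K}/m$. For side states the same expression is exact.

The entry at $\bot$ is determined because the difference sums to zero. Every label that is not a site label belongs to a single state. Therefore

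$$\varepsilon_\psi\le8\kappa Hg(\theta A)^{-K}\le H(\theta A)^{-K}.$$

Since $n\le6A^K$, the choice of $\theta$ and Theorem 1 give $\varepsilon_\psi\le n^{-r}$ and $\varepsilon_T\le n^{-r}$ for all large $K$.

### A.4 Lower Bound for Models of Size $N$

We use Grothendieck's inequality, whose constant is less than two (Krivine, 1979). For a real matrix $E$ and Euclidean vectors $\alpha_x$ and $\alpha'_j$,

$$\Big|\sum_{x,j}E(x,j)\langle\alpha_x,\alpha'_j\rangle\Big|\le2\max_x\|\alpha_x\|_2\ \max_j\|\alpha'_j\|_2\ \max_{\rho_x=\pm1}\sum_j\Big|\sum_x\rho_xE(x,j)\Big|. \tag{5}$$

*Proof of Theorem 3(a).* Consider a latent model of size $N\ge n$ with error $\delta$. Set

$$\delta'=\delta/\kappa+1/m,\qquad k=12\log_2N .$$

Draw a uniform key $\iota$, and then draw $x$ from $\beta(\cdot\mid s_\iota)$. Let $\nu$ be the distribution of $x$. Write $d^\pi_x$ for the occupancy of labels and actions in the model.

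**Step 1: Constraints on the model.** For any assignment of policies $\pi_x$ to start states, and any task $w$,

$$\sum_x\beta(x\mid s_\iota)\langle w,d_x^{\pi_x}\rangle\le V_w^*(s_\iota)+\delta. \tag{6}$$

For $\rho\in\{\pm1\}^J$, the functional $d\mapsto\kappa\rho^\top\Delta(d)$ has coefficients in $[-1,1]$, so it is a task. By Lemma 2(ii), its optimal value at $s_\iota$ is at most $\kappa(g/m)(\rho^\top\mathbf 1+1)$. Average Equation (6) over $\iota$ and maximize over $\rho$. This gives

$$\Big\|\sum_x\nu(x)\Delta(d_x^{\pi_x})-\frac gm\mathbf 1\Big\|\le\delta' . \tag{7}$$

Next take $w$ to be the indicator of the labels $(y,1-\iota(y))$. Its optimal value at $s_\iota$ is zero. Averaging Equation (6) shows that every policy $\pi$ satisfies

$$\sum_x\nu(x)\sum_{y,i,a}d^\pi_x\big((y,i),a\big)\Pr\{\iota(y)\ne i\mid x\}\le\delta. \tag{8}$$

**Step 2: Each start state knows few sites.** Call $x$ *rare* if $\nu(x)<N^{-2}$. Rare states have total probability at most $1/N\le1/m$. For them, put $Y_x=\emptyset$. For the other states, put

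$$Y_x=\big\{y:\ \Pr\{\iota(y)=1\mid x\}\notin[1/4,3/4]\big\}.$$

Given $x$, each key has probability at most $2^{-|Y|}/\nu(x)$. If $x$ is not rare, the conditional entropy of the key is therefore at least $|Y|-2\log_2N$ bits. Each bit indexed by $Y_x$ has entropy less than $5/6$. Subadditivity of entropy gives $|Y_x|\le k$.

By Equation (8), every policy $\pi$ satisfies

$$\sum_x\nu(x)\sum_{y\notin Y_x}\sum_{i,a}d^\pi_x\big((y,i),a\big)\le4\delta+H/m\le4H\delta'. \tag{9}$$

**Step 3: Policies that avoid one word.** Let $R$ be the least positive integer with $kH\theta^R\le g^2/2$. For a level $l$, define the window

$$I_l=\{t\ge0:\ l-R<t\le l\}.$$

For $\zeta\in\mathcal A^{I_l}$, let $\pi_{l,\zeta}$ take action $\zeta_t$ at all site labels of level $t\in I_l$, and $a_\circ$ elsewhere. There are at most $KA^R$ such policies. They include the reference policy $\pi_\circ$.

For a start state $x$ and a word $j$, let $y(x,j)$ be the site of highest level in $Y_x$ whose cell contains $j$. Let $l(x,j)$ be its level. Define $\pi(x,j)=\pi_{l,\zeta}$, where $l=l(x,j)$ and $\zeta=j|_{I_l}$. If there is no such site, put $l(x,j)=-1$ and $\pi(x,j)=\pi_\circ$. We bound

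$$\Sigma=\sum_x\nu(x)\sum_j\Delta_j\big(d_x^{\pi(x,j)}\big)$$

from above and below.

**Step 4: Upper bound.** Occupancies in the model are nonnegative, so

$$\Delta_j(d)\le\sum_{y,i,a}d\big((y,i),a\big)\,b_j(y,a).$$

For sites outside $Y_x$, bound $d_x^{\pi(x,j)}$ by the sum of $d^{\pi_{l,\zeta}}_x$ over all $l$ and $\zeta$, and use $\|b(y,a)\|\le1$. By Equation (9), these sites contribute at most $4HKA^R\delta'$ to $\Sigma$.

Now take $y\in Y_x$ with $j\in J_y$. Its level $t$ is at most $l=l(x,j)$. If $t\in I_l$, the policy takes action $j_t$ and $b_j$ vanishes. Otherwise $t\le l-R$, and Equation (2) gives

$$b_j(y,a)\le\frac{A^{p(t)}}m\le\frac{\theta^{R-l}}m\le\frac{\theta^R}{g}\cdot\frac1{|J_{y(x,j)}|}.$$

The total occupancy is $H$. The sum of $1/|J_{y(x,j)}|$ over the words for which $y(x,j)$ exists is at most $|Y_x|\le k$. These sites thus contribute at most $kH\theta^R/g\le g/2$. Hence

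$$\Sigma\le g/2+4HKA^R\delta'. \tag{10}$$

**Step 5: Lower bound.** Define

$$E_{l,\zeta}(x,j)=\nu(x)\,\Delta_j\big(d_x^{\pi_{l,\zeta}}-d_x^{\pi_\circ}\big).$$

Then

$$\Sigma=\sum_{x,j}\nu(x)\Delta_j(d_x^{\pi_\circ})+\sum_{l,\zeta}\sum_{x,j}E_{l,\zeta}(x,j)\,\mathbf 1\{l(x,j)=l,\ j|_{I_l}=\zeta\}. \tag{11}$$

The first sum is at least $g-\delta'$ by Equation (7).

Fix $l$ and $\zeta$. For any set $\mathcal X'\subseteq\mathcal X$, apply Equation (7) to the assignment that uses $\pi_{l,\zeta}$ on $\mathcal X'$ and $\pi_\circ$ elsewhere, and also to the constant assignment $\pi_\circ$. Subtracting gives

$$\sum_j\Big|\sum_{x\in\mathcal X'}E_{l,\zeta}(x,j)\Big|\le2\delta'.$$

The last maximum in Equation (5) is therefore at most $4\delta'$.

It remains to write the indicator in Equation (11) as an inner product. For $y\in Y_x$, its *parent* is the site of highest level among those in $Y_x$ that have lower level than $y$ and whose cell contains $J_y$. Put

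$$\alpha_x(y)=\mathbf 1\{y\text{ has level }l\}-\mathbf 1\{y\text{ has a parent of level }l\}$$

for $y\in Y_x$, and $\alpha_x(y)=0$ for other sites. Put

$$\alpha'_j(y)=\mathbf 1\{j\in J_y,\ j|_{I_l}=\zeta\}.$$

The sites of $Y_x$ whose cells contain $j$ form a chain of parents. The sum $\langle\alpha_x,\alpha'_j\rangle$ therefore telescopes to the required indicator. Also $\|\alpha_x\|_2^2\le k$ and $\|\alpha'_j\|_2^2\le K$. Equations (5) and (11) give

$$\Sigma\ge g-\delta'-8KA^R\sqrt{kK}\,\delta'. \tag{12}$$

**Step 6: Conclusion.** Equations (10) and (12) imply

$$\delta'\ge\frac{g}{2+2KA^R\big(4H+8\sqrt{kK}\big)},\qquad\text{where }\ A^R\le A\Big(\frac{2kH}{g^2}\Big)^{\log A/\log(1/\theta)} .$$

Here $g=\kappa/(AK)$ and $K\le k=12\log_2N$. Thus $\delta'\ge(\log N)^{-C'}$ for a constant $C'=C'(\gamma,A,r)$ and all large $K$.

If $\log N\le n^{1/(2C')}$ and $K$ is large, then $1/m\le6/n\le\frac12(\log N)^{-C'}$. It follows that

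$$\delta\ge\frac\kappa2(\log N)^{-C'}\ge(\log N)^{-C'-1}.$$

This proves part (a) for every $C\ge2C'+1$. ∎

### A.5 Lower Bound for Planning on the Latent States

*Proof of Theorem 3(b).* Let $M$ be an MDP on $\mathcal Z$. Suppose that, for every task, some optimal stationary policy of $M$ is $\delta$-optimal at all states of the environment. We write $\approx$ for equality up to $O(\delta)$ in $\ell_1$ norm, with constants depending only on $\gamma$ and $A$. A subscript $J$ restricts a vector to the words.

**Step 1: Matching SF tables.** The disjoint union of the environment and $M$ has transfer loss at most $\delta$. By Theorem 1, its SF error is at most $32H^2\delta$.

Let $F$ be the matrix whose columns are the reference SFs in $M$. Then $F\ge I$ entrywise, its columns sum to $H$, and $F^{-1}e_z=e_z-\gamma M(z,a_\circ)$. In particular, $\|F^{-1}\|\le2$. The SF table of $M$ is $F(e_z-\gamma M(z,a))$. With $\tilde\beta=F^{-1}\psi$, every state of the environment therefore satisfies

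$$\tilde\beta(s)-\gamma P_a\tilde\beta(s)\approx e_{\phi(s)}-\gamma M(\phi(s),a). \tag{13}$$

**Step 2: Probes force positivity.** Let $z$ be the label of the probe for $s$, and let $a\ne a_\circ$. Subtract Equation (13) at the probe for these two actions, and apply $F/\gamma$:

$$\psi(s)-He_\top\approx FM(z,a_\circ)-FM(z,a).$$

Both vectors on the right are nonnegative with sum $H$, and $\psi(s)$ vanishes at $\top$. This forces $FM(z,a)\approx He_\top$, and hence $\tilde\beta(s)\approx M(z,a_\circ)$. So $\tilde\beta(s)$ is close to a distribution at every probed state.

If the probed state $s$ is absorbing, then $FM(z,a_\circ)\approx He_s$. Since $F\ge I$, this gives $\tilde\beta(s)\approx e_s$.

**Step 3: Side states force full payments.** For $s=[y,i]$, Equation (13) now reads

$$\gamma M_J\big((y,i),a\big)\approx\kappa\,b(y,a)-\tilde\beta_J(s).$$

The left side is nonnegative. Every coordinate of $b(y,a)$ vanishes for some action. Summing over actions shows that the positive part of $\tilde\beta_J(s)$ has norm $O(\delta)$. By Step 2, so does its negative part. Thus

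$$\gamma M_J\big((y,i),a\big)\approx\kappa\,b(y,a).$$

**Step 4: The shortfall.** Let $d$ be the occupancy of the reference policy from $s_{\iota_0}$. Take the expected discounted sum of Equation (13) along this policy until absorption. Steps 2 and 3 give

$$\tilde\beta_J(s_{\iota_0})\approx\frac{d_J}H-\kappa\sum_{y,i}d\big((y,i),a_\circ\big)\,b(y,a_\circ)=-\kappa\,\Delta(d).$$

By Lemma 2(ii), the entries on the right sum to $-\kappa g(1-1/m)$. By Step 2, the entries on the left sum to at least $-O(\delta)$. Hence $\delta=\Omega(\kappa g)=\Omega(\kappa^2/K)$. Since $K\le\log_2n$, part (b) follows for a large enough constant $C$. ∎
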